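\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yh}{\hat{y}}
\newcommand{\gh}{\hat{\gamma}}
\newcommand{\norm}[1]{\|#1\|}

\title{Randomized Greedy Sampling: From Gaussian Perturbations\\ to Superpolynomial Time and PSPACE-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured predictors can be trained on random outputs obtained by hill-climbing from a uniformly random start \cite{Zhang14,Zhang15}. Honorio and Jaakkola \cite{HJ} analyze this method under Gaussian perturbations and measure its cost by the number of random outputs. We show that Gaussian perturbations cannot turn this count into a polynomial running time. For directed spanning trees on $v$ nodes with binary second-order features, there are instances on which, after every weight is perturbed independently, drawing one output takes $2^{v^{\Omega(1)}}$ steps with high probability. Sampling from the same distribution by any other method is PSPACE-hard. With weights rounded to $b$ binary places, we determine the number of steps up to a polynomial factor: it is $2^b$. In earlier smoothed lower bounds for linear scores, an adversary chooses the moves after seeing the noise. Here the ordinary algorithm measures the noise and compensates for it as it runs.
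\end{abstract}

\section{Introduction}

Many prediction tasks ask for a combinatorial object. A dependency parser, for example, receives a sentence $x$ and returns one member of the set $\Y(x)$ of directed spanning trees on its words. Given features $\phi(x,y)\in\mathbb{R}^\ell$ and a parameter $w$, the linear decoder is
\[
f_w(x)\equiv\argmax_{y\in\Y(x)}\ \phi(x,y)\cdot w .
\]
We consider directed spanning trees on $v$ nodes, and sets of fixed size chosen from $v$ elements. Our features are those of the experiments in \cite{HJ}. The input $x$ is a binary mask, and for edges (or elements) $i$ and $j$,
\begin{equation}\label{eq:features}
\phi_{ij}(x,y)\equiv 1(x_{ij}=1\ \wedge\ i\in y\ \wedge\ j\in y).
\end{equation}
We allow $i=j$, which gives first-order features. Every feature has its own weight.

Let $d(y,\yh)\in[0,1]$ be a distortion. The margin loss of $\yh$ on an example $(x,y)$ is
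\[
\mathrm{loss}_w(x,y,\yh)\equiv d(y,\yh)\ 1\big((\phi(x,y)-\phi(x,\yh))\cdot w\le\norm{\phi(x,y)-\phi(x,\yh)}_1\big).
\]
Maximizing it over $\Y(x)$ is intractable in general. For a training set $S$ of $n$ examples, \cite{HJ} study instead
\begin{equation}\label{eq:sampled}
\frac1n\sum_{(x,y)\in S}\ \max_{\yh\in T(w,x)}\mathrm{loss}_w(x,y,\yh),
\end{equation}
where $T(w,x)$ consists of independent draws from a proposal distribution $R(w,x)$. Their motivating proposal is the output distribution of randomized greedy search \cite{Zhang14,Zhang15}. They relate eq.\eqref{eq:sampled} to the distortion of $f_{w'}$ for a Gaussian perturbation $w'\sim\Normal(\alpha w,I)$, where $\alpha>0$ is a scale factor.

The cost of eq.\eqref{eq:sampled} is linear in $|T(w,x)|$, but this leaves open the cost of one draw. Local search is known to be slow for weights that are specified with exponential precision \cite{SY91}. A Gaussian perturbation destroys that precision. One may therefore hope that, around every center $\theta=\alpha w$, greedy sampling takes polynomial time for most $w'\sim\Normal(\theta,I)$. This would be a smoothed guarantee in the sense of \cite{ST04}, and it would give the statistical and computational analyses a common basis.

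We show that no such guarantee exists. Section \ref{sec:upper} records what can be obtained by rounding the weights. Section \ref{sec:lower} contains our main results, which show that this elementary bound is tight up to a polynomial factor. Section \ref{sec:examples} explains how the construction is placed inside trees and sets.

\section{From Rounded Perturbations to Pseudo-Polynomial Time}\label{sec:upper}

For an integer $b\ge0$, let $[w']_b$ be $w'$ with each entry rounded to the nearest multiple of $2^{-b}$. Let $Q_b(w)$ be the law of $[w']_b$ for $w'\sim\Normal(\alpha w,I)$. For a data distribution $D$, let $L(Q,D)\equiv\E_{(x,y)\sim D}\E_{w'\sim Q}[d(y,f_{w'}(x))]$ be the Gibbs decoder distortion. The first part of the next theorem is folklore. The second is a small adaptation of \cite{McAllester07}.

\begin{theorem}\label{thm:upper}
(i) Under the parameter $[w']_b$, every sequence of outputs with strictly increasing scores has at most $2^{b+1}v^2\norm{[w']_b}_\infty$ steps.

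(ii) Fix $b$ and $\delta\in(0,1)$, and let $\alpha=\frac12+\sqrt{2\log(2n\ell/\norm{w}_2^2)}$. With probability at least $1-\delta$ over $S\sim D^n$, every $w$ with $0<\norm{w}_2^2\le n$ satisfies
\[
L(Q_b(w),D)\le\frac1n\sum_{(x,y)\in S}\max_{\yh\in\Y(x)}\mathrm{loss}_w(x,y,\yh)+\frac{\norm{w}_2^2}{n}+\sqrt{\frac{\alpha^2\norm{w}_2^2/2+\log(n/\delta)}{2(n-1)}} .
\]
\end{theorem}
(All proofs are in Appendix \ref{sec:proofs}.)

Thus coarse rounding controls the running time at almost no statistical cost. The time bound does not use the randomness of $w'$. We next ask whether the randomness improves it.

\section{From Gaussian Perturbations to Superpolynomial Time}\label{sec:lower}

A \emph{position} of a tree is a non-root node. A \emph{local change} gives that node another parent, such that the result is still a spanning tree. A set is stored as a list of slots, which are its positions. A local change replaces the element in one slot by an element outside the set.

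\begin{assumption}[Sweeps]\label{asm:sweeps}
The sampler follows Algorithm \ref{alg:greedy}. The order of the positions in each sweep is arbitrary, and may depend on the weights and on the past.
\end{assumption}

\begin{algorithm}[H]
\caption{Randomized greedy sampling from $R(w,x)$}\label{alg:greedy}
\begin{algorithmic}
\STATE Choose $\yh\in\Y(x)$ uniformly
\REPEAT
\FOR{each position}
\STATE Make local changes at this position that increase $\phi(x,\yh)\cdot w$, until none is left
\ENDFOR
\UNTIL{a whole sweep makes no change}
\STATE Return $\yh$
\end{algorithmic}
\end{algorithm}

For trees visited bottom-up this is the hill-climbing procedure of \cite{Zhang14}. In all cases it is an instance of Algorithm~2 of \cite{HJ}.\footnote{The pseudocode of Algorithm~1 in \cite{HJ} restricts the candidate parents by their place in a traversal. We follow \cite{Zhang14} and admit every parent that leaves a tree.}

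\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1]$ there is $c>0$ such that the following holds for all large $v$, both for directed spanning trees and for sets of a suitable size. One can construct in polynomial time a mask $x$ and a center $\theta$ with $\norm{\theta}_\infty\le v^\eta$ such that, with probability $1-O(v^{-c})$ over $w'\sim\Normal(\theta,I)$ and the uniform initial output, every sampler that satisfies Assumption \ref{asm:sweeps} makes
\begin{enumerate}
\item[(i)] at least $2^{v^c}$ local changes under the parameter $w'$;
\item[(ii)] at least $2^b/v$ local changes under the parameter $[w']_b$, for every integer $0\le b\le v^c$.
\end{enumerate}
\end{theorem}

On these instances Theorem \ref{thm:upper} gives the upper bound $O(2^bv^3)$, so part (ii) is tight up to a factor $O(v^4)$. Since the sampler is invariant under positive scaling of the parameter, a bound on the norm of the parameter does not remove the slow cases.

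Theorem \ref{thm:upper} also shows where the difficulty lies. No construction can be slow for \emph{all} small perturbations, because rounding is one of them. Almost every step of a long run must have an exponentially small gain, so the run has to exploit very precise coincidences among the random weights. The mask, the center and the initial output are all chosen without knowledge of those weights. The sampler must therefore find the coincidences itself.

Our instance makes it do so. A \emph{controller}, whose steps have large gains and are insensitive to noise, executes a polynomial-time program. It operates several \emph{engines}, whose gains are subset sums of random weights. If the controller knows the weights to about $k$ bits, it can tune an engine to run for about $2^k$ steps. That engine then performs the exhaustive searches needed to measure one more bit of every weight and to tune the next engine. Each round doubles the available time, while the controller makes only polynomially many steps in total.

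\paragraph{Sampling by Other Means.}
One might try to draw from $R(w',x)$ without following the greedy path. The last engine can carry out any polynomial-space computation, and this gives the following result.

\begin{theorem}\label{thm:pspace}
Fix trees or sets, and a sampler that satisfies Assumption \ref{asm:sweeps}. Consider a randomized polynomial-time algorithm that receives the instance and has access to the digits of $w'$. Suppose that for every instance and every $\theta$ with $\norm{\theta}_\infty\le v$, the total variation distance between its output and $R(w',x)$ is at most $1/4$ on average over $w'\sim\Normal(\theta,I)$. Then $\mathrm{BPP}=\mathrm{PSPACE}$.
\end{theorem}

\section{Examples}\label{sec:examples}

The construction is carried out in a \emph{pairwise model}. Such a model has $V$ variables with at most $U$ values each, one of which is the \emph{start value} $0$. A feature indicates that one variable, or two variables, take specified values. Some pair features are declared \emph{hard}, and none of these is active at the start assignment. We show that trees and sets can both encode such a model, even from a random initial output.

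Throughout this section $V,U\le v^{1/8}$, and all weights lie within $N$ of their means. Let $W$ be $N(VU)^2$ plus the sum of the absolute means of the features that are not hard. Hard features receive the mean $-10VW$.

\subsection{Directed Spanning Trees}

Reserve $V$ variable nodes and $U$ value nodes. A variable has value $a$ if its parent is value node $a$ and $a$ lies in its domain. It has value $0$ for any other parent. The mask selects the edges, and the pairs of edges, that represent a feature of the model. Each of them inherits the mean of that feature.

\begin{claim}[Trees]\label{clm:trees}
With probability $1-O(v^{-1/4})$, the initial tree encodes the start assignment and the following hold throughout the run. Only variable nodes change parents, a visited variable node can take each of its values, and no hard feature is active.
\end{claim}

\subsection{Cardinality-Constrained Sets}

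Use sets of size $V$. Reserve one element for each pair (variable, value), and call the other elements \emph{spare}. Keep the features of the model, and give each spare element a first-order feature of mean $-3W$. Add hard features on any two values of the same variable, and on any spare element together with any nonzero value.

\begin{claim}[Sets]\label{clm:sets}
With probability $1-O(v^{-1/4})$, no hard feature is ever active, and the run reaches a set encoding an assignment that differs from the start assignment in at most one variable. From then on, each slot keeps its variable and can take each of its values.
\end{claim}

\section{Discussion}

\paragraph{Computational Complexity of the Sampling Problem.}
Greedy sampling is used in order to avoid exact inference. For weights of polynomial bit length, exact inference takes polynomial time with an NP oracle. The proof of Theorem \ref{thm:pspace} shows that such an oracle does not suffice for drawing from $R(w',x)$, unless the polynomial hierarchy collapses. In this sense the proposal distribution is harder than the problem it replaces, even after perturbation.

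\paragraph{Previous Work.}
The analysis of \cite{HJ} was extended to latent variables in \cite{BH18} and to Gumbel perturbations in \cite{GH18}. Both papers bound the number of random outputs. Our results concern the cost of one output, and do not rely on the bounds for sampled losses in these three papers.

For worst-case weights, exponentially long ascents and the PSPACE-hardness of finding their endpoint are classical \cite{PSY90,SY91}. Recent constructions obtain long ascents on very restricted constraint graphs \cite{KV26,CJKMV26,HHH26}. For perturbed weights and single-variable moves, pairwise models have quasi-polynomial bounds when the variables are Boolean \cite{ER17,CGVYZ20} or have constantly many values \cite{BKM20}. The bounds are polynomial on complete graphs \cite{ABPW17,BKM20}. Swaps on complete graphs have a quasi-polynomial bound \cite{CGVY23}. Our instances have polynomially many values per variable and a designed mask.

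The closest result is due to Michel and Scott \cite{MS24}. They show that 3-FLIP for Max-Cut, with random weights and a random initial cut, \emph{admits} executions of length $2^{\Omega(\sqrt v)}$. We borrow their idea of tuning gains by random subset sums, which they base on \cite{Lueker98}. In their proof the subsets are selected by an adversary who knows the weights. They note that the greedy pivot rule avoids their long executions, and they ask about specific rules. To our knowledge, Theorem \ref{thm:lower} is the first superpolynomial smoothed lower bound with a linear score that holds for a standard local search rule and a start independent of the noise. Christ and Yannakakis \cite{CY23} prove smoothed lower bounds for policy iteration, where the objective is not linear in the perturbed parameters.

Other ingredients also have precedents. The second-moment method for random sums goes back to \cite{KKLO86}, and intermediate values were used to steer ascents in \cite{CCKW20}. Refining an estimate by sign queries near its current decision boundary is familiar from active learning \cite{BBZ07} and one-bit sensing \cite{BFNPW17}. Rounding as a way to accelerate local search is studied in \cite{OPS04}.

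\paragraph{Concluding Remarks.}
The constant $c$ in our proof is very small, and the instances are not meant to resemble natural language. They show that a running-time analysis must use limited precision or further structure of the input. We leave open the masks with independent fair bits used in the experiments of \cite{HJ}, as well as directed acyclic graphs. We also leave open steepest ascent over all positions, since our measurements rely on every position being visited in every sweep.

\begin{thebibliography}{99}\small
\bibitem{ABPW17} O. Angel, S. Bubeck, Y. Peres, F. Wei. Local max-cut in smoothed polynomial time. STOC, 2017.
\bibitem{BBZ07} M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. COLT, 2007.
\bibitem{BFNPW17} R. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. IEEE Trans. Inf. Theory, 2017.
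\bibitem{BH18} K. Bello, J. Honorio. Learning latent variable structured prediction models with Gaussian perturbations. arXiv:1805.09213, 2018.
\bibitem{BKM20} S. Boodaghians, R. Kulkarni, R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. arXiv:1809.02280, 2018.
\bibitem{CGVY23} X. Chen, C. Guo, E.-V. Vlatakis-Gkaragkounis, M. Yannakakis. Smoothed complexity of SWAP in local graph partitioning. arXiv:2305.15804, 2023.
\bibitem{CGVYZ20} X. Chen, C. Guo, E.-V. Vlatakis-Gkaragkounis, M. Yannakakis, X. Zhang. Smoothed complexity of local Max-Cut and binary Max-CSP. STOC, 2020.
\bibitem{CY23} M. Christ, M. Yannakakis. The smoothed complexity of policy iteration for Markov decision processes. STOC, 2023.
\bibitem{CCKW20} D. Cohen, M. Cooper, A. Kaznatcheev, M. Wallace. Steepest ascent can be exponential in bounded treewidth problems. Oper. Res. Lett., 2020.
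\bibitem{CJKMV26} D. Cohen, P. Jeavons, A. Kaznatcheev, M. van Marle, S. Vazquez Alferez. Binary constraints on one additional variable can create exponential ascents for local search. arXiv:2605.12425, 2026.
\bibitem{ER17} M. Etscheid, H. R\"oglin. Smoothed analysis of local search for the maximum-cut problem. ACM Trans. Algorithms, 2017.
\bibitem{GH18} A. Ghoshal, J. Honorio. Learning maximum-a-posteriori perturbation models for structured prediction in polynomial time. arXiv:1805.08196, 2018.
\bibitem{HHH26} S. Heimann, H. Hoang, S. Hougardy. Exponential local search in bounded-occurrence MAX-CSP. arXiv:2610.16898, 2026.
\bibitem{HJ} J. Honorio, T. Jaakkola. Structured prediction: From Gaussian perturbations to linear-time principled algorithms. UAI, 2016. arXiv:1508.00945.
\bibitem{KKLO86} N. Karmarkar, R. Karp, G. Lueker, A. Odlyzko. Probabilistic analysis of optimum partitioning. J. Appl. Probab., 1986.
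\bibitem{KV26} A. Kaznatcheev, W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.
\bibitem{Lueker98} G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Struct. Algorithms, 1998.
\bibitem{McAllester07} D. McAllester. Generalization bounds and consistency for structured labeling. In \emph{Predicting Structured Data}, MIT Press, 2007.
\bibitem{MM70} A. Meir, J. Moon. The distance between points in random trees. J. Combin. Theory, 1970.
\bibitem{MS24} L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, version of 2024.
\bibitem{OPS04} J. Orlin, A. Punnen, A. Schulz. Approximate local search in combinatorial optimization. SIAM J. Comput., 2004.
\bibitem{PSY90} C. Papadimitriou, A. Sch\"affer, M. Yannakakis. On the complexity of local search. STOC, 1990.
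\bibitem{SY91} A. Sch\"affer, M. Yannakakis. Simple local search problems that are hard to solve. SIAM J. Comput., 1991.
\bibitem{ST04} D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. J. ACM, 2004.
\bibitem{Zhang14} Y. Zhang, T. Lei, R. Barzilay, T. Jaakkola. Greed is good if randomized: New inference for dependency parsing. EMNLP, 2014.
\bibitem{Zhang15} Y. Zhang, C. Li, R. Barzilay, K. Darwish. Randomized greedy inference for joint segmentation, POS tagging and dependency parsing. NAACL, 2015.
\end{thebibliography}

\clearpage
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}
\appendix

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
(i) An output has at most $v^2$ active features, and each step gains at least $2^{-b}$.

(ii) The PAC-Bayes theorem \cite{McAllester07} states that for a fixed prior $P$, with probability at least $1-\delta$, every $Q$ satisfies
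\[
L(Q,D)\le L(Q,S)+\sqrt{\frac{KL(Q\|P)+\log(n/\delta)}{2(n-1)}},
\]
where $L(Q,S)$ is the empirical distortion. Let $P$ be the rounded standard Gaussian. Rounding cannot increase divergence, so $KL(Q_b(w)\|P)\le\alpha^2\norm{w}_2^2/2$.

By a union bound, $w'\sim Q_b(w)$ satisfies $\norm{w'-\alpha w}_\infty\le\alpha$ except with probability $2\ell e^{-(\alpha-1/2)^2/2}=\norm{w}_2^2/n$. In that case, for $\yh=f_{w'}(x)$ and $z=\phi(x,y)-\phi(x,\yh)$, we have $0\ge z\cdot w'\ge\alpha(z\cdot w-\norm{z}_1)$. Hence $d(y,\yh)=\mathrm{loss}_w(x,y,\yh)$, which gives the required bound on $L(Q_b(w),S)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We first build a pairwise model through six lemmas, and then apply Claims \ref{clm:trees} and \ref{clm:sets}. Let $N$ be a large even integer. The word ``polynomial'' refers to $N$.

\paragraph{Random Sums.}
Let $A=N^7$, and let $B$ be a larger power of $N$ specified in Lemma \ref{lem:sums}. A \emph{block} with offset $\mu$ consists of independent weights $g_0\sim\Normal(\mu,1)$ and $g_1,\dots,g_N\sim\Normal(0,1)$. A \emph{bank} has one block for each $\mu\in B^{-1}\mathbb{Z}\cap[-3A,3A]$, and so has $K=(6AB+1)(N+1)$ weights. A \emph{$k$-candidate} $C$ consists of $g_0$ and a subset of $g_1,\dots,g_k$ from one block. We write $g(C)$ for its sum, and use the same notation for other sets of weights.

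\begin{lemma}\label{lem:sums}
Suppose there are polynomially many weights, and at most $N^p$ of the banks are \emph{marked}. Let $B=N^{p+25}$. With probability $1-O(1/N)$, the following hold for all $0\le k\le N$, where $\eps=2^{-k}$.
\begin{enumerate}
\item[(a)] Every weight is within $N$ of its mean.
\item[(b)] In every bank, every $t\in[-3A,3A]$ is within $2\eps$ of the sum of a $k$-candidate.
\item[(c)] In every marked bank and for every interval $I\subseteq[-N^6\eps,N^6\eps]$, the number of $k$-candidates with sum in $I$ differs from $B|I|/\eps$ by at most $5B+N^{-5}B|I|/\eps$.
\end{enumerate}
On the same event, the weights rounded to $b$ places satisfy (a), and satisfy (b) and (c) whenever $2^b\ge N2^k$.
\end{lemma}

\begin{proof}
All weights are within $N/2$ of their means except with exponentially small probability. This gives (a), also after rounding.

Call $[j\eps,(j+1)\eps)$, for an integer $j$, a grid interval. Fix one inside $[-3A,3A]$, and let $X_\mu$ count the $k$-candidates of block $\mu$ with sum in it. Each sum is Gaussian with variance in $[1,N+1]$. The covariance matrix of two distinct candidates has a positive integer determinant. Thus all individual and pairwise densities are at most $1$, and
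\[
\E[X_\mu^2]\le2^k\eps+4^k\eps^2=2 .
\]
At least $B$ offsets are within distance $2$ of every point of the interval. For these, $\E[X_\mu]=\Omega(N^{-1/2})$, so $X_\mu>0$ with probability at least $\E[X_\mu]^2/\E[X_\mu^2]=\Omega(1/N)$. The interval is therefore missed with probability $e^{-\Omega(B/N)}$. By a union bound, all grid intervals in $[-3A,3A]$ are hit, for all banks and all $k$, except with exponentially small probability.

Now take a grid interval inside $[-2N^6\eps,2N^6\eps]$. Let $f$ be a centered Gaussian density with variance in $[1,N+1]$. For $|t|\le A$, comparison with the integral gives $\sum_\mu f(t-\mu)=B+O(1)$, because $f$ is unimodal and bounded by $1$, and its tails beyond $2A$ are negligible. Hence $\sum_\mu X_\mu$ has mean $B+O(1)$. Its variance is at most $2(6AB+1)$. By Chebyshev's inequality it lies within $BN^{-5}$ of $B$ except with probability $O(N^{17}/B)$. There are $O(N^{p+7})$ choices of marked bank, level and interval, so the total failure probability is $O(1/N)$.

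If $2^b\ge N2^k$, rounding moves each candidate sum by at most $\eps$. Part (b) follows. For (c), the interval $I$ enlarged by $\eps$ on both sides meets at most $|I|/\eps+4$ grid intervals, and $I$ shrunk by $\eps$ on both sides contains at least $|I|/\eps-4$.
\end{proof}

We call the weights \emph{typical up to level $k$} if (a) holds, and (b) and (c) hold at all levels up to $k$. The rest of the analysis of the pairwise model is deterministic.

\paragraph{Machines.}
A \emph{machine} has a head with finitely many states, and cells that hold bits. A \emph{rule} $\rho$ applies when the head is in a state $h$ and a specified cell holds a specified bit. It writes a bit into that cell and moves the head to a state $h'\ne h$. A NAND gate takes three steps (read, read, write), with the head remembering up to two bits.

We represent the head and each cell by two variables, their first and second copies. The head states and the bits are the \emph{ordinary} values of these variables. A \emph{configuration} is an assignment of ordinary values in which the copies agree.

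The \emph{participants} $u_1,u_2,u_3,u_4$ of $\rho$ are, in this order, the first copy of the head, the two copies of the cell, and the second copy of the head. Fix $J\ge3$. Each participant receives new \emph{transit} values $(\rho,1),\dots,(\rho,J)$, called stages $1,\dots,J$. Its old ordinary value is stage $0$, and its new one is stage $J+1$. A \emph{path} of $\rho$ starts at a configuration where $\rho$ applies. It advances $u_1,u_2,u_3,u_4$ by one stage each, in this order, $J+1$ times. Its stage vectors are exactly those with
\begin{equation}\label{eq:stages}
s_1\ge s_2\ge s_3\ge s_4\ge s_1-1 .
\end{equation}
The following pairs are \emph{forbidden}:
\begin{enumerate}
\item[(F1)] different ordinary values of the two copies of the head or of a cell;
\item[(F2)] transit values of different rules;
\item[(F3)] a transit value of $\rho$, and an ordinary or transit value of another participant that never accompanies it on a path of $\rho$.
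\end{enumerate}
An assignment is \emph{feasible} if it contains no forbidden pair.

\begin{lemma}\label{lem:paths}
The feasible assignments are the configurations and the interior points of paths. Two feasible assignments that differ in one variable are consecutive on a path, or are the first interior points of two paths with the same origin, or are the last interior points of two paths with the same destination.

Consequently, suppose that at most one rule applies to each configuration and that the score increases along every path. Then improving moves through feasible assignments visit the successive configurations of the machine, and such a move exists until the machine halts.
\end{lemma}

\begin{proof}
Consider a feasible assignment with a transit value of $\rho$. By (F2) and (F1), the non-participants are ordinary and their copies agree. If $u_i$ is at transit stage $q$, then by (F3) earlier participants hold their value of stage $q$ or $q+1$, and later ones their value of stage $q$ or $q-1$. If all four are in transit, this is eq.\eqref{eq:stages}.

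Suppose an ordinary participant comes after one in transit. Then the latter is at stage $1$, so all transit stages are at most $2<J$. Hence no ordinary participant comes before one in transit. The participants in transit form a prefix and are all at stage $1$, and the others are at stage $0$. This is a point of a path. The case of an ordinary participant before one in transit is symmetric.

Now let two feasible assignments differ in one variable. If an unchanged variable is in transit, they share the rule and, by (F1), the other cells. They lie on the same path, within one stage of that variable, and so are consecutive. Otherwise all unchanged variables are ordinary. By (F1) the changed variable is in transit in at least one of the two assignments, and is then its only transit variable. So it is $u_1$ at a first interior point or $u_4$ at a last interior point. The unchanged variables determine the origin in the first case and the destination in the second. This gives the stated alternatives.

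For the last assertion, backward moves decrease the score and at most one path leaves each configuration. A move between last interior points preserves the destination.
\end{proof}

\paragraph{Engines.}
An \emph{engine of length $\kappa\le N$} is a machine that executes a fixed list of gates $2^\kappa$ times. One execution takes $L_0\ge1$ steps and ends in the head state $\mathrm{carry}_1$. There are counter cells $c_1,\dots,c_\kappa$, initially zero. In state $\mathrm{carry}_j$ with $j\le\kappa$, the machine acts as follows. If $c_j=1$, it clears $c_j$ and enters $\mathrm{carry}_{j+1}$. If $c_j=0$, it sets $c_j$ and restarts the gate list. It halts in $\mathrm{carry}_{\kappa+1}$.

Let $M\ge L_0+N+1$. Assign \emph{energy} $i$ to head states that are $i<L_0$ steps into the list, energy $L_0+j-1+M(2^{j-1}-1)$ to $\mathrm{carry}_j$, and energy $M2^{j-1}$ to $c_j=1$. All other energies are zero. A restart raises the total energy by $M-L_0-j+1\ge1$, and every other rule raises it by exactly $1$. Each energy lies in $[0,M2^\kappa]$.

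We use one \emph{scanner} of each length $1,\dots,N$. Its cells hold $N+1$ numbers and the endpoints of an interval, each with $O(N)$ bits, together with an index and a bound. One execution of its gate list increments the index, unless the index has reached the bound or the candidate it encodes has its sum in the interval. We also use one \emph{final engine} of length $N/2$, with an arbitrary gate list of polynomial size. We take a common polynomial $M$ for all engines.

\paragraph{The Board.}
Represent each engine as above, with $J=K$. Each transit value of a participant $u_2,u_3,u_4$ comes in two variants, \emph{plain} and \emph{loaded}, which are treated alike in (F2) and (F3). Every engine variable also has three values $\circ,\star,\diamond$ that belong to no forbidden pair. A \emph{switch} is a variable with values $\circ$ and \emph{on}. To \emph{attach} a bank to a value, create one switch per weight, and place the weight on the pair formed by that value and the switch being on.

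The \emph{board} consists of the engine variables and the switches, with start value $\circ$. Its \emph{soft} weights are the following.
\begin{enumerate}
\item A bank is attached to each ordinary value and to each transit value.
\item For each rule and each $i\in\{2,3,4\}$ there is a \emph{transfer bank}. Its $q$-th weight lies on the pair ($u_1$ at stage $q$, $u_i$ at loaded stage $q$).
\item Two \emph{kits} are attached to the value $\star$ of each engine variable. A kit consists of $3(2N+1)$ unmarked banks and one marked bank.
\item Fix an engine variable $u_0$. For every other engine variable $u$, a \emph{link} weight of mean $A$ lies on the pair $(u_0=\diamond,\,u=\diamond)$.
\end{enumerate}
The number of engine variables does not depend on $B$. Neither does the number of marked banks, so the choice of $B$ in Lemma \ref{lem:sums} is not circular. The board has polynomial size.

Comparisons reveal weights only up to scale. Fix one link weight $g_*$, let $\lambda=A/g_*$, and put $\gamma=\lambda g$ for all soft weights. By (a), $|1/\lambda-1|\le N^{-6}$. A \emph{level-$k$ estimate} is a vector $\gh$ of multiples of $2^{-N}$ with
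\[
\norm{\gh-\gamma}_\infty\le N^2\eps,\qquad \eps=2^{-k}.
\]
Each entry of $\gamma$ is within $O(N)$ of its mean, so the rounded means form a level-$0$ estimate.

A \emph{listing} at level $k$ returns the $k$-candidates $C$ of a given bank for which $\gh(C)$ lies in a given interval, up to a polynomial number of them. By (b), for every $|t|\le2A$ some candidate has $|\gamma(C)-t|\le3\eps$. Every candidate has $|\gh(C)-\gamma(C)|\le(N+1)N^2\eps$. One listing therefore finds a candidate with
\begin{equation}\label{eq:find}
|\gh(C)-t|\le2N^3\eps,\qquad\text{and hence}\qquad|\gamma(C)-t|\le4N^3\eps .
\end{equation}
We say that $C$ \emph{realizes} $t$.

A \emph{tuning} of an engine is a setting of its switches, together with a choice of one variant at each stage, under which the soft score increases along every path.

\begin{lemma}\label{lem:tune}
There is $k_0=O(\log N)$ with the following property. Suppose the weights are typical up to level $k$. From a level-$k$ estimate, one can compute a tuning of any of our engines of length $\kappa\le k-k_0$, in polynomial time and with polynomially many listings.
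\end{lemma}

\begin{proof}
Let $\tau=100(K+1)N^3\eps$ and $k_0=\lceil\log_2(100(K+1)N^3M)\rceil$. We plan a potential for each ordinary value. It is $\tau$ times the energy on first copies, and zero on second copies. These potentials lie in $[0,1]$.

Fix a rule. Let $\Delta_i$ be the change in the planned potential of $u_i$, so that $\Delta=\sum_i\Delta_i\ge\tau$. For $i=2,3,4$, realize $\Delta/4-\Delta_i$ by a candidate $C_i$ of the transfer bank. Choose the loaded variant exactly at the stages in $C_i$. The weight of such a stage $q$ is turned on by the $q$-th move of $u_i$, and is turned off by the $(q+1)$-th move of $u_1$.

Let $\pi_{i,q}$ be the contribution of the transfer weights to the $q$-th move of $u_i$, computed from $\gh$. The planned total gain $G_i=\Delta_i+\sum_q\pi_{i,q}$ of $u_i$ is
\[
G_i=\Delta_i+\gh(C_i)\quad(i\ge2),\qquad G_1=\Delta_1-\sum_{i\ge2}\gh(C_i).
\]
By eq.\eqref{eq:find}, every $G_i$ is at least $\tau/4-6N^3\eps$.

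Let $P_{i,0}$ be the planned potential of the old value of $u_i$, and define
\[
P_{i,q}=P_{i,q-1}+\frac{G_i}{K+1}-\pi_{i,q}\qquad(1\le q\le K+1).
\]
Then $P_{i,K+1}$ is the planned potential of the new value. We plan $P_{i,q}$ for the chosen variant of transit stage $q$. Every move now has planned gain $G_i/(K+1)\ge23N^3\eps$.

In $C_i$, the estimates other than that of $g_0$ are $O(N^2)$ each, and the estimated sum is $O(N^3)$. All planned potentials are thus $O(N^3)$, which is below $2A$. Realize each one in the attached bank, and turn on exactly those switches. A move involves two potentials and at most three transfer weights. Its gain under $\gamma$ differs from the plan by at most $8N^3\eps+3N^2\eps$, and so is positive. This gain does not depend on the other cells.
\end{proof}

\paragraph{Measuring the Weights.}
A \emph{comparison} specifies two feasible assignments of the board that differ in one variable. It reports whether the second has a strictly larger soft score.

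\begin{lemma}\label{lem:refine}
Suppose the weights are typical up to level $k<N$. From a level-$k$ estimate, one can compute a level-$(k+1)$ estimate in polynomial time, with polynomially many listings at level $k$ and comparisons.
\end{lemma}

\begin{proof}
\emph{Available signs.} Fix an engine variable $u$ and one of its kits. Say that the kit \emph{weighs} each soft weight $f$ that involves $u$ and is not in the kit. Every soft weight is weighed by some kit.

Let $C$ be a set of weights of the kit. Put $u$ at $\star$, turn on the switches of $C$, and put everything else at $\circ$. Moving $u$ to $\circ$ gains $-\gamma(C)$. If $f$ is in the other kit of $u$, turning its switch on as well gives the gain $-\gamma_f-\gamma(C)$. If $f$ lies on a pair $(u=a,\,u'=a')$ with $a\ne\star$, put $u'$ at $a'$ and move $u$ to $a$. This gains $\gamma_f-\gamma(C)$. All these assignments are feasible. We can thus test the positivity of any quantity
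\begin{equation}\label{eq:Y}
Y=-\gamma(C)\qquad\text{or}\qquad Y=s_f\gamma_f-\gamma(C),
\end{equation}
where $s_f\in\{-1,1\}$ is known.

\emph{Measuring a small quantity.} Suppose that $C$ avoids the marked bank and that $|Y|\le N^5\eps$. List the $k$-candidates $Z$ of the marked bank with $|\gh(Z)|\le2N^5\eps$. By (c) there are $O(BN^5)$ of them, and they include all those with $|\gamma(Z)|\le N^5\eps$. For each one, test whether $Y-\gamma(Z)>0$ and whether $-\gamma(Z)>0$.

The difference between the two numbers of positive answers is the number of candidates with $g(Z)$ between $0$ and $Y/\lambda$, taken with the sign of $Y$. By (c) it is within $7B$ of $BY/(\lambda\eps)$. Moreover $|Y/\lambda-Y|\le\eps$. Multiplying by $\eps/B$, we obtain $Y$ with error at most $8\eps$.

\emph{The quantities to be measured.} Let $r_j=2A\,2^{-j}$ for $0\le j\le2N$. In distinct unmarked banks of the kit, choose candidates $F_j$ and $F'_j$ that realize $r_j$, and a candidate $H_j$ that realizes $-r_j$.

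Let $f$ be weighed by the kit, so that $|\gh_f|\le3A+O(N^2)$. By binary expansion, choose a union $C_f$ of some of the $F_j$, or of some of the $H_j$, whose nominal values $\pm r_j$ add up to a number $t_f$ with $|t_f-s_f\gh_f|\le\eps$. Measure
\begin{equation}\label{eq:relations}
\gamma(F_j\cup H_j),\qquad\gamma(F'_j\cup H_j),\qquad\gamma(H_{j-1}\cup F_j\cup F'_j)\ \ (j\ge1),\qquad s_f\gamma_f-\gamma(C_f).
\end{equation}
Up to sign, each has the form of eq.\eqref{eq:Y}. Each is $O(N^4\eps)$ by eq.\eqref{eq:find}, so it is measured with error at most $8\eps$.

Do this for every kit. By linear programming, find a vector $\tilde\gamma$ with $\tilde\gamma_*=A$ on which each linear form in eq.\eqref{eq:relations} is within $8\eps$ of its measurement. The program is feasible, because $\gamma$ is a solution.

\emph{The new error.} Let $e=\tilde\gamma-\gamma$. Then $e_*=0$, and each form in eq.\eqref{eq:relations} has absolute value at most $16\eps$ at $e$. Within one kit, the first three forms give $|e(H_{j-1})-2e(H_j)|\le48\eps$. By induction, $|e(H_j)-2^{-j}e(H_0)|\le48\eps$. With $\beta=-e(H_0)/(2A)$, we get $e(H_j)=-\beta r_j+O(\eps)$ and $e(F_j)=\beta r_j+O(\eps)$. The fourth form then gives
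\begin{equation}\label{eq:slope}
s_fe_f=\beta t_f+O(N\eps)\qquad\text{for every $f$ weighed by the kit.}
\end{equation}
Here $|t_f|\le4A$ always, and $t_f\ge A/2$ if $f$ is a link.

Both kits of $u_0$ weigh the link $*$, and $e_*=0$. They therefore have $|\beta|=O(N\eps/A)$. They also weigh all other links, so $e_f=O(N\eps)$ for every link. Every kit weighs a link, so every kit has $|\beta|=O(N\eps/A)$. By eq.\eqref{eq:slope}, $\norm{e}_\infty=O(N\eps)$. After rounding $\tilde\gamma$ to multiples of $2^{-N}$, the error is at most $N^2\eps/2$.
\end{proof}

\paragraph{The Program.}
A \emph{run} specifies an engine, a tuning and the initial contents of the cells. It reports the contents when the engine halts. An \emph{experiment} is a comparison or a run.

\begin{lemma}\label{lem:program}
There is a deterministic polynomial-time program, with experiments charged at unit cost, that has the following properties. If the weights are typical up to a level $k$ with $k_0+2\le k\le N$, it runs a scanner of length $k-k_0-1$. If they are typical up to level $N$, it runs the final engine. In both cases, all runs up to and including the one named use valid tunings.
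\end{lemma}

\begin{proof}
Start with the level-$0$ estimate. At each level $k<N$, tune the scanner of length $k-k_0$ by Lemma \ref{lem:tune} if $k>k_0$, and then refine the estimate by Lemma \ref{lem:refine}. At level $N$, tune and run the final engine. This is possible because $N/2\le N-k_0$.

It remains to perform the listings. For $k\le k_0+1$, a bank has polynomially many $k$-candidates, and the program enumerates them directly. For larger $k$, it uses the scanner of length $\kappa=k-k_0-1$ that was tuned at the previous level. It loads the estimates of one block at a time, with the bound $2^k$. Each run stops the index at a hit or at the bound, or else advances it by $2^\kappa$. A listing thus needs at most $2^{k_0+1}+1$ runs per block, plus one run per returned candidate. This number is polynomial. The program is cut off at its polynomial time bound if the weights are not typical.
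\end{proof}

\paragraph{The Controller.}
We now make the sampler execute this program.

\begin{lemma}\label{lem:controller}
The board can be extended to a pairwise model of polynomial size, with polynomially bounded means, that has the following property. Suppose that all weights are within $N$ of their means and that no hard feature is ever active. Then sweeps, started at an assignment that differs from the start assignment in at most one variable, execute the program for as long as its tunings are valid. A run of an engine of length $\kappa$ takes at least $2^\kappa$ moves.
\end{lemma}

\begin{proof}
Unroll the program into NAND circuits that alternate with experiments. The controller is a machine that executes this sequence, represented with $J=3$. Its head state contains the step number $t$, which every rule increments. Its start values describe its initial configuration, and its forbidden pairs are hard features. It interacts with the board in two ways.

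\emph{Bans.} Each value of each board variable has a ban cell in the controller. The first copy of that cell \emph{shows $1$} if it holds the ordinary value $1$, or a transit value of a rule whose old bit is $1$. We place a penalty on the board value together with each value that shows $1$. Rewriting a ban cell with the same bit thus never changes what is banned.

\emph{Guards.} A rule may require that one board variable lie in a given set. We place hard features on stage $1$ of the rule's participant $u_1$ together with each value outside that set. The rule can then begin only when its requirement holds.

\emph{Weights.} Introduce $\Lambda_1,\Lambda_2,\Lambda_3$ in this order. Each equals three times the sum of $N(VU)^2$ and the absolute means of all non-hard features introduced before it, starting with the soft ones. It therefore exceeds the effect on a move of all noise and all earlier features together. Forbidden pairs of engines have mean $-\Lambda_1$, and bans have mean $-\Lambda_2$. The controller is driven by the following means:
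\begin{itemize}
\item $7\Lambda_3(4t+q)$ on $u_1$ at stage $q\in\{0,1,2,3\}$ of step $t$, where the halting states count as stage $0$ and the start value has no such feature;
\item $-\Lambda_3$ on each transit value of $u_2,u_3,u_4$;
\item $2\Lambda_3$ on $u_1$ and $u_i$ being at the same transit stage, for $i=2,3,4$.
\end{itemize}
From these terms, a forward move of $u_1$ gains at least $7\Lambda_3-6\Lambda_3$. The four moves of any other participant gain $\Lambda_3,2\Lambda_3,2\Lambda_3,\Lambda_3$. So the score increases along every path of the controller, whatever the state of the board. At most one rule will apply and have its guard satisfied, and by Lemma \ref{lem:paths} the controller follows its computation.

No rule enters step $0$. Hence an initial deviation in a controller variable can only be its first forward move. The initial state of the board will not matter.

During one rule, $u_1$ makes four moves, and the other participants move between any two of them. These four moves lie in different sweeps. \emph{The execution of any rule therefore contains a complete sweep.} The controller performs an experiment as follows.
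\begin{enumerate}
\item It bans every board value outside the initial assignment of the experiment, and lifts the bans on that assignment. For a run, this assignment consists of the initial configuration of the engine, the switches of the tuning, and $\circ$ elsewhere. It then executes a rule that changes no cell. During that rule every board variable is visited. Since $\Lambda_2$ dominates the other terms, each one takes and keeps its only unbanned value.
\item It lifts the bans on the values to be allowed. For a comparison this is the one alternative value. For a run these are the ordinary values and the chosen transit variants of the engine. From now on, improving board moves avoid bans and forbidden pairs. They involve no active penalty, so their gains are exactly the soft gains.
\item For a run, it executes a rule whose guard requires the second copy of the engine's head to be in the halting state. (Each engine has a flag cell, and the rule that reads the flag is guarded only when the flag is $1$.) By Lemma \ref{lem:paths}, the engine follows its computation, including any moves made while bans were being lifted. It has an improving move until it halts, so the sampler cannot stop in the meantime. For either kind of experiment, the controller then executes one more rule that changes no cell. In a comparison, the free variable is visited, and it has moved exactly when its gain is positive.
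\item The board is now at rest. For each board variable $u$ and value $a$, rules guarded by $u=a$ and by $u\ne a$ record the outcome in a cell.
\end{enumerate}
While bans are being rewritten in the first step, the board may move arbitrarily. This does not affect the controller, since no guard is in use at that time. Finally, an engine of length $\kappa$ executes at least $2^\kappa$ rules in a run.
\end{proof}

We can now complete the proof.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=2\lceil v^c\rceil$, and give the final engine a single gate. The model of Lemma \ref{lem:controller} is constructed in time $N^{O(1)}$, and $V,U,W\le N^{O(1)}$ with absolute exponents. Choose $c\le1/4$ so small that, for large $v$, we have $V,U\le v^{1/8}$, $10VW\le v^\eta$ and $N2^{k_0+3}\le v$. Encode the model as in Section \ref{sec:examples}. This defines $x$ and $\theta$, where $\theta$ is zero outside the mask.

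In the tree encoding, a start value is represented by several edges. Start values occur only in penalty features, namely bans and hard features. About these we used only that their weights are within $N$ of their means. Each soft feature is represented by exactly one coordinate of eq.\eqref{eq:features}.

The event of Lemma \ref{lem:sums} and the event of Claim \ref{clm:trees} or \ref{clm:sets} hold together with probability $1-O(v^{-c})$. On these events, Lemma \ref{lem:controller} applies to every sampler that satisfies Assumption \ref{asm:sweeps}.

(i) The weights are typical up to level $N$. By Lemmas \ref{lem:program} and \ref{lem:controller}, the sampler runs the final engine. This takes at least $2^{N/2}\ge2^{v^c}$ moves.

(ii) Let $k=b-\lceil\log_2N\rceil\le N$. If $k\ge k_0+2$, the rounded weights are typical up to level $k$. The sampler then runs a scanner of length $k-k_0-1$, which takes at least $2^b/(N2^{k_0+2})\ge2^b/v$ moves. Otherwise $2^b/v\le1$, and it suffices that the initial output is not a local optimum. This holds because the controller can move, or a spare element can be replaced.
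\end{proof}

\subsection{Proof of Theorem \ref{thm:pspace}}

\begin{proof}
Take a language in PSPACE and an input word. Choose $N$, polynomial in the length of the word, so that configurations of a deciding Turing machine have at most $N/2$ bits. The Turing machine then halts within $2^{N/2}$ steps. Let the gate list of the final engine compute the next configuration, leaving halting configurations fixed. Let the program load the initial configuration before the final run, and copy the answer into a controller cell afterwards.

Encode the model with a sufficiently large $v=N^{O(1)}$. By the proof of Theorem \ref{thm:lower}, with probability $1-o(1)$ over $w'$ and the initial output, a draw from $R(w',x)$ contains one designated edge or element exactly when the word is accepted. Polynomially many digits of $w'$ can be generated in polynomial time with negligible statistical error. The assumed algorithm therefore decides the language with probability at least $3/4-o(1)$.
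\end{proof}

\subsection{Proof of Claim \ref{clm:trees}}

\begin{proof}
The expected distance between two nodes of a uniform labeled tree is $O(\sqrt v)$ \cite{MM70}. By symmetry, one given reserved node is an ancestor of another with probability $O(v^{-1/2})$. This holds for a uniform root, and also for a fixed unreserved root. So with probability $1-O(VU/\sqrt v)$, no variable node is an ancestor or a descendant of a value node. In particular, no variable node is the root, and every variable starts at $0$.

Only edges entering variable nodes carry features, so no other node ever changes its parent. The paths from the root to the value nodes therefore never change. Attaching a variable node to a value node thus always leaves a tree. The initial score is at least $-W$, while any tree with an active hard feature has score at most $W-10VW<-W$.
\end{proof}

\subsection{Proof of Claim \ref{clm:sets}}

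\begin{proof}
The initial set consists of spare elements with probability at least $1-V^2U/v$. A set with $j$ spare elements and no active hard feature has score within $W$ of $-3Wj$. A set with an active hard feature has score at most $W-10VW<-3VW-W$. So no hard feature is ever active, and $j$ never increases.

While $j>0$, the other members of the set are start values of distinct variables. Replacing a spare element by a missing start value is then an improvement, so the sampler cannot stop. The first set with $j=0$ contains at least $V-1$ start values. From then on, the set has exactly one value of each variable, and every improving change replaces a value by another value of the same variable.
\end{proof}

\end{document}
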